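# A short proof of the COREQ approximation guarantee without triangular bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large correlation matrices can be approximated by grouping time series around pivots and storing one value per pair of groups. Scharwächter, Geier, Faber and Müller showed that if every series has correlation at least $\alpha\in(0,1]$ with its pivot, then the pivot correlations, scaled by $\frac12(1+\alpha^2)$, approximate all correlations up to $\frac12(\sqrt5+2)\sqrt{1-\alpha^2}$. Their proof relies on the triangular bounds for Pearson's correlation. We give a direct proof that consists of one identity, two expanded squares and the Cauchy–Schwarz inequality. Under the same assumptions it yields the stronger bound $2\sqrt{1-\alpha^2}$. We also show that no smaller constant than 2 works for all $\alpha$ and all datasets.

## 1 Introduction

A collection of $N$ time series has quadratically many pairwise correlations, which makes the full correlation matrix expensive to compute and to store. The COREQ algorithm of Scharwächter et al. [6] reduces this cost by forming classes of series that correlate strongly with a common pivot. All correlations between two classes are then estimated from the correlation of their pivots. The main theorem of that work [6, Theorem 2] states how homogeneous the classes should be to keep every error below a given $\epsilon$.

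We show that this guarantee follows from a single identity. Let $x,y$ be two series and $p,q$ their pivots, all centered and normalized to unit length. Let $\alpha$ be the minimum correlation required between a series and its pivot, and let $\lambda=\frac12(1+\alpha^2)$ be the scaling factor of COREQ. The estimation error is

$$\langle x,y\rangle-\lambda\langle p,q\rangle=\langle x-\alpha p,\;y\rangle+\langle p,\;\alpha y-\lambda q\rangle ,$$

and both difference vectors on the right have length at most $\sqrt{1-\alpha^2}$.

Our main contribution is the resulting proof in Section 4.1. It covers the whole parameter range of the original theorem, improves its constant, and needs no lemma, case distinction or optimization. As a by-product, the same decomposition determines the exact worst-case error for every scaling factor in $[0,1]$, for series of length at least 3. The main proof does not depend on this by-product.

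## 2 Related work

Earlier work controls an unknown correlation either through a third vector or through the centers of two clusters.

The first approach leads to the *triangular bounds* [3], on which the proof in [6] is based. Schubert [7] derives them from the triangle inequality for angles. They also follow from the Cauchy–Schwarz inequality for the residuals of two orthogonal projections, a standard step in proofs of Grüss-type inequalities [2]. Our vector $x-\alpha p$ is modeled on such a residual. However, its coefficient is the threshold $\alpha$ rather than the actual correlation. Castano et al. [1, Theorem 6(iii)] prove $|a-b|\le\sqrt{1-c^2}$ for the pairwise correlations $a,b,c$ of three vectors when all three are nonnegative, and they show that this restriction cannot be dropped. Two applications give the bound $2\sqrt{1-\alpha^2}$ for unscaled pivot correlations on nonnegatively correlated data. In contrast, the COREQ guarantee involves a scaling factor and arbitrary signs.

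The second approach is common in similarity search. Ram and Gray [5, Theorem 4.1] bound inner products between two Euclidean balls in terms of their centers and radii. Their bound includes the product of the radii, a term that does not arise in our decomposition. Minartz et al. [4] use angular bounds between clusters to discover multivariate correlations.

Methodologically, we use the textbook device of adding and subtracting a mixed term in an inner product. The estimator and its scaling factor are due to [6]. What we add is the choice of the mixed term $\alpha\langle p,y\rangle$, which makes the guarantee immediate.

The only earlier proof of the guarantee that we know of is in the supplementary material of [6], which was not available to us. Section 4.3 therefore compares our proof with the shortest derivations we could assemble from the known bounds.

## 3 Pivot-based estimation

### 3.1 Preliminaries

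Let $\mathcal X=\{X_1,\dots,X_N\}$ consist of real time series of length $T$. They are non-constant, so that their correlations are defined. If $X_i$ has mean $\mu_i$, put

$$x_i=\frac{X_i-\mu_i\mathbf 1}{\|X_i-\mu_i\mathbf 1\|}\in\mathbb R^T,$$

where $\|\cdot\|$ is the Euclidean norm. Each $x_i$ is a unit vector, and by definition the Pearson correlation of $X_i$ and $X_j$ is $\rho_{ij}=\langle x_i,x_j\rangle$.

### 3.2 Problem statement

Fix $\alpha\in(0,1]$. An *$\alpha$-partition* is a partition of $\mathcal X$ into classes $P_1,\dots,P_K$, together with pivots $X_{i_k}\in P_k$, such that

$$\rho_{i,i_k}\ge\alpha\qquad\text{for all }X_i\in P_k .$$

Given a scaling factor $\lambda$, the correlation of $X_i\in P_k$ and $X_j\in P_{k'}$ is estimated by

$$c_{k,k'}=\lambda\,\rho_{i_k,i_{k'}},$$

with *loss* $\ell_{ij}=|\rho_{ij}-c_{k,k'}|$. The cases $k=k'$ and $i=j$ are included. The variant COREQ-P1 uses $\lambda=\frac12(1+\alpha^2)$, and COREQ-P2 uses $\lambda=1$. The task is to bound the loss uniformly over all datasets, all $\alpha$-partitions and all pairs of series.

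## 4 A direct analysis of COREQ

The idea is to pass from the true correlation to its estimate in two steps, replacing one series by its pivot in each step. We choose the intermediate value so that neither step costs more than $\sqrt{1-\alpha^2}$.

### 4.1 The quality guarantee

The second assertion of the following theorem is Theorem 2 of [6].

**Theorem 1.** *Let $\alpha\in(0,1]$ and $\lambda=\frac12(1+\alpha^2)$. For every $\alpha$-partition of $\mathcal X$ and all $X_i,X_j\in\mathcal X$,*

$$\ell_{ij}\le 2\sqrt{1-\alpha^2}.$$

*In particular, $\ell_{ij}\le\epsilon$ whenever $\epsilon\ge0$ and $\alpha\ge\sqrt{1-\big(\frac{2\epsilon}{\sqrt5+2}\big)^2}$.*

*Proof.* Let $x,y$ be the unit vectors of $X_i\in P_k$ and $X_j\in P_{k'}$, and let $p,q$ be those of their pivots. Then

$$\rho_{ij}-c_{k,k'}=\langle x-\alpha p,\;y\rangle+\langle p,\;\alpha y-\lambda q\rangle. \tag{1}$$

Since $\langle x,p\rangle\ge\alpha$ and $\langle y,q\rangle\ge\alpha$, expanding the squares gives

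$$\|x-\alpha p\|^2\le 1-2\alpha^2+\alpha^2=1-\alpha^2,$$

$$\|\alpha y-\lambda q\|^2\le\alpha^2-2\lambda\alpha^2+\lambda^2=(1-\alpha^2)\,\frac{1+3\alpha^2}{4}\le 1-\alpha^2 .$$

By Cauchy–Schwarz, (1) implies $\ell_{ij}\le2\sqrt{1-\alpha^2}$. Under the condition on $\alpha$, this is at most $\frac{4\epsilon}{\sqrt5+2}\le\epsilon$. ∎

If $\epsilon$ is so large that the radicand in the condition is negative, then $\epsilon>2$ and the conclusion holds for every $\alpha$.

### 4.2 The exact worst-case loss

The proof of the guarantee is now complete. To see how much it gives away, we replace the coefficient $\alpha$ in (1) by the best possible one.

**Theorem 2.** *Let $\alpha\in(0,1]$, $\lambda\in[0,1]$ and $D=\sqrt{(1+\lambda)^2-4\lambda\alpha^2}$. Every $\alpha$-partition satisfies $\ell_{ij}\le D$ for all $i,j$. For every $T\ge3$, equality holds for some pair in an $\alpha$-partition of four series of length $T$.*

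*Proof.* Take $x,y,p,q$ as before and put $t=2\alpha\lambda/(1+\lambda)\ge0$. Then

$$\rho_{ij}-c_{k,k'}=\langle x-tp,\;y\rangle+\langle p,\;ty-\lambda q\rangle,$$

where

$$\|x-tp\|^2\le1-2\alpha t+t^2=\frac{D^2}{(1+\lambda)^2},\qquad
\|ty-\lambda q\|^2\le t^2-2\alpha\lambda t+\lambda^2=\frac{\lambda^2D^2}{(1+\lambda)^2}.$$

The two norms sum to at most $D$, so Cauchy–Schwarz gives $\ell_{ij}\le D$.

For $T\ge3$, choose orthonormal vectors $e_1,e_2\in\mathbb R^T$ with mean zero. Write $u(\varphi)=e_1\cos\varphi+e_2\sin\varphi$ and $\theta=\arccos\alpha$. Take four series with unit vectors

$$p=u(0),\qquad x=u(-\theta),\qquad q=u(\varphi),\qquad y=u(\varphi+\theta).$$

The series can be made distinct by giving them different means. The classes $\{p,x\}$ and $\{q,y\}$ with pivots $p$ and $q$ form an $\alpha$-partition, and

$$\langle x,y\rangle-\lambda\langle p,q\rangle=(\cos2\theta-\lambda)\cos\varphi-\sin2\theta\,\sin\varphi .$$

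The maximum over $\varphi$ is $\sqrt{1-2\lambda\cos2\theta+\lambda^2}$. This equals $D$ because $\cos2\theta=2\alpha^2-1$. ∎

For $T\ge3$, the worst-case loss of COREQ-P1 is therefore

$$\tfrac12\sqrt{(1-\alpha^2)(9+7\alpha^2)} .$$

Its ratio to $\sqrt{1-\alpha^2}$ tends to 2 as $\alpha\to1$, so the constant in Theorem 1 cannot be lowered. COREQ-P2 is introduced in [6] as a heuristic. Its worst-case loss is exactly $2\sqrt{1-\alpha^2}$, so it satisfies the guarantee of Theorem 1 as well.

### 4.3 Formal relation to the triangular bounds

We now identify the steps that (1) removes. For unit vectors $u,v,w$, the triangular bounds [3, 7] state that

$$|\langle u,v\rangle-\langle u,w\rangle\langle w,v\rangle|\le\sqrt{(1-\langle u,w\rangle^2)(1-\langle w,v\rangle^2)}. \tag{2}$$

Write $a=\langle x,p\rangle$, $b=\langle y,q\rangle$, $r=\langle p,q\rangle$ and $s=\sqrt{1-\alpha^2}$, and let $\lambda=\frac12(1+\alpha^2)$. Once (2) has been proved, one can argue as follows:

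(i) Apply (2) through $p$ to get $|\langle x,y\rangle-a\langle p,y\rangle|\le s$.

(ii) Apply (2) through $q$ to get $|\langle p,y\rangle-br|\le s\sqrt{1-r^2}$.

(iii) Since $ab\in[\alpha^2,1]$ and $\lambda$ is the midpoint of this interval, $|ab-\lambda|\le s^2/2\le s/2$.

(iv) Combine the three errors and maximize over $r$:

$$\ell_{ij}\le s\Big(1+\sqrt{1-r^2}+\tfrac12|r|\Big)\le\frac{\sqrt5+2}{2}\,s .$$

This reconstruction gives exactly the constant of [6]. The maximization cannot simply be skipped. Bounding the three errors separately gives $2s+s^2/2$, which is too large when $s>\sqrt5-2$.

Steps (iii) and (iv) arise because (2) leads to the data-dependent value $abr$, which must then be compared with $\lambda r$. Identity (1) has fixed coefficients and ends at $\lambda r$ directly, so these two steps disappear. Its squared norms are affine in $a$ and $b$ and do not involve $r$. The hypotheses can thus be substituted as they stand, which replaces both the proof of (2) and its two applications.

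Alternatively, one can work with angles, as in [4, 7]. The angles $\angle(x,y)$ and $\angle(p,q)$ differ by at most $2\arccos\alpha$, and it remains to maximize $|\cos(\varphi+\delta)-\lambda\cos\varphi|$ over all $\varphi$ and $|\delta|\le2\arccos\alpha$. This also leads to the bound of Theorem 2. However, it requires the triangle inequality for angles, which is the trigonometric form of (2), followed by an optimization in two variables. The proof of Theorem 1 needs neither.

## 5 Conclusion and future work

We proved the COREQ guarantee under its original assumptions from one identity and two expanded squares. The argument lowers the constant from $\frac12(\sqrt5+2)$ to the optimal value 2. Theorem 2 shows that thresholds close to 1 are unavoidable if COREQ-P1 or COREQ-P2 is to have small loss on every $\alpha$-partition. Explaining the small average losses reported in [6] at lower thresholds will require further information about the data or the partitions, and we leave this to future work.

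## References

1. Castano, D., Paksoy, V.E., Zhang, F.: Angles, triangle inequalities, correlation matrices and metric-preserving and subadditive functions. Linear Algebra and its Applications **491** (2016). arXiv:1407.2800
2. Dragomir, S.S.: Reverses of Schwarz, triangle and Bessel inequalities in inner product spaces. arXiv:math/0308273 (2003)
3. Langford, E., Schwertman, N., Owens, M.: Is the property of being positively correlated transitive? The American Statistician **55**(4) (2001)
4. Minartz, K., d'Hondt, J.E., Papapetrou, O.: Multivariate correlations discovery in static and streaming data. PVLDB **15** (2022)
5. Ram, P., Gray, A.G.: Maximum inner-product search using tree data-structures. arXiv:1202.6101 (2012)
6. Scharwächter, E., Geier, F., Faber, L., Müller, E.: Low redundancy estimation of correlation matrices for time series using triangular bounds. In: PAKDD (2018)
7. Schubert, E.: A triangle inequality for cosine similarity. In: SISAP (2021). arXiv:2107.04071
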